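# 確率的故障に耐えるネットワークの最適な辺数

Claude

*Autonomous unpublished manuscript*

**概要** 各頂点が一定の確率で独立に故障しても，与えられた $N$ 頂点のグラフを高い確率で含む $O(N)$ 頂点のグラフの辺数を調べる．$M\ge N$ 本の辺をもつグラフに対し，最悪の場合に必要な辺数は $\Theta(M\log^2(N^2/M))$ である．最大次数が $\Delta\ge3$ ならば $O(M\log N\log\Delta)$ 本で十分である．固定次元のメッシュとトーラス，次数有界の平面グラフ，de Bruijn グラフ，シャッフル交換グラフ，CCC では $O(N)$ 本で十分である．

# Optimal Edge Bounds for Networks Tolerating Random Faults

**Abstract** We ask how many links a network with $O(N)$ processors needs in order to contain a given $N$-processor network, with high probability, after independent processor faults of constant probability. For networks with $M\ge N$ links, the worst-case answer is $\Theta(M\log^2(N^2/M))$. If the maximum degree is $\Delta\ge 3$, then $O(M\log N\log\Delta)$ links suffice, and this is optimal in the worst case for $\ln^8N\le\Delta\le\sqrt N$. We also show that $O(N)$ links suffice for meshes and tori of fixed dimension, planar networks of bounded degree, de Bruijn networks, shuffle-exchange networks, and cube-connected-cycles. For meshes and tori, the fault-tolerant network has bounded degree.

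## 1 Introduction

We study the cost of protecting an interconnection network against random processor faults. Fix $0<p<1$, and let each vertex of a graph $H$ be faulty independently with probability $p$. We call $H$ an *RFT* (random-fault-tolerant) graph for an $N$-vertex graph $G$ if $H$ has $O(N)$ vertices and contains a fault-free copy of $G$ with probability tending to 1 as $N\to\infty$. The problem is to minimize the number of edges of $H$. Throughout, $N$ is large, and implied constants may depend on $p$ and on any parameter described as fixed or bounded.

For a graph with $M$ edges, Fraigniaud, Kenyon, and Pelc [5] proved that $O(M\log^2N)$ edges always suffice and that $\omega(M)$ edges are sometimes necessary. Linear bounds hold for paths [1], cycles [5], and trees of bounded degree [6]. Tamaki [10] obtained $O(N\log\log N)$ for meshes and tori. Our starting point is the report of Yamada and Ueno [12], which gives $O(M\log N)$ for circulant and hypercubic graphs. (The report on discrete convex optimization printed just before it plays no part here.) The same bound was later proved for Cayley graphs and partial $k$-trees [11].

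We close the gap left in [5]. For $N\le M\le\binom N2$, the worst-case number of edges is $\Theta(M\log^2(N^2/M))$. In particular, both logarithmic factors in [5] are necessary when $N\le M\le N^{2-\varepsilon}$ for fixed $\varepsilon>0$, even if $H$ may have arbitrarily many vertices. For many standard networks, on the other hand, we remove the overhead up to a constant factor. The table compares our upper bounds with the best earlier ones that we know.

| Graph $G$ | Earlier | This paper |
|---|---|---|
| $M\ge N$ edges | $O(M\log^2N)$ | $O(M\log^2(N^2/M))$ |
| $M\ge N$ edges, maximum degree $\Delta\ge3$ | $O(M\log^2N)$ | $O(M\log N\log\Delta)$ |
| mesh or torus of fixed dimension | $O(N\log\log N)$ | $O(N)$, with bounded degree |
| planar, bounded degree | $O(N\log^2N)$ | $O(N)$ |
| de Bruijn, shuffle-exchange, CCC | $O(N\log N)$ | $O(N)$ |
| circulant of degree $\Delta\ge 3$ | $O(M\log N)$ | $O(M\log\Delta)$ |
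| hypercube | $O(M\log N)$ | $O(M\log\log N)$ |

Our construction lets vertices slide past faults along a prescribed order, a familiar device for worst-case faults [2]. We choose the order so that consecutive vertices are far apart in $G$. Locally, $G$ then looks like a stack of separate sheets, each of which can bend around faults. The path counting in Lemma 2 is adapted from Lipschitz percolation [4], and stacks of disjoint Lipschitz surfaces in the integer lattice appear in [7].

## 2 General Construction

For a graph $\Gamma$, let $\Gamma[s]$ be obtained by replacing every vertex with a clique on $s$ vertices and every edge with a complete bipartite graph. We use the Chernoff bound in the following form: a sum of independent 0–1 variables with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.

Let $\Gamma$ have $n$ vertices and maximum degree at most $D$. A *shift* of $\Gamma$ is a partition of $V(\Gamma)$ into directed paths and directed cycles. Their arcs are called *shift arcs* and need not be edges of $\Gamma$. A single vertex counts as a path. We prolong each path indefinitely by new *dummy* vertices, so that the successor map $\tau$ is everywhere defined and injective.

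A *walk* stays in $V(\Gamma)$ and may traverse edges of $\Gamma$ in either direction and shift arcs forward. For a positive integer $r$, the shift is *$r$-separated* if no closed walk of length at most $2r$ uses a shift arc. Put

$$\lambda=\bigl|\{\,\{\tau^j(u),\tau^j(v)\}\mid uv\in E(\Gamma),\ 0\le j<r\,\}\bigr|.$$

For $v\in V(\Gamma)$ and $0\le h<r$, define the *cell*

$$c(v,h)=\bigl(\tau^{\lfloor h/2\rfloor}(v),\ h\bmod 2\bigr).$$

The vertices of the graph $\Gamma^\tau$ are the cells. Two distinct cells are adjacent if they can be written as $c(u,h)$ and $c(v,h')$ with $uv\in E(\Gamma)$ and $|h-h'|\le1$. Since $\tau$ is injective,

$$c(v,h)=c(w,h'),\ h\ge h'\quad\Longrightarrow\quad h-h'=2j\ \text{ and }\ w=\tau^j(v)\ \text{ for some } j\ge 0. \tag{1}$$

No dummy lies between $v$ and $w$ in (1), because the successor of a dummy is a dummy.

**Theorem 1** *Fix $\alpha>0$. Let $\tau$ be an $r$-separated shift of $\Gamma$ with at most $n/r$ paths. Let $s$ be a positive integer, put $N=ns$, and suppose that $s\ge\alpha\ln(D+3)$ and $rs\ge\alpha\ln N$. Then, for an integer $\gamma$ depending only on $\alpha$ and $p$, the graph $\Gamma^\tau[\gamma s]$ is an RFT graph for $\Gamma[s]$ with $O((n+\lambda)s^2)$ edges. Its failure probability is at most $1/N$.*

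The case $r=1$ is essentially the construction of [12]. The proof rests on two lemmas.

**Lemma 1** *$\Gamma^\tau$ has at most $4n$ vertices and at most $6\lambda$ edges. If $\tau$ is an automorphism of $\Gamma$, its maximum degree is at most $3D$.*

**Proof:** The cells involve at most $r$ dummies of each path, which gives the first bound. Consider adjacent cells $c(u,h)$ and $c(v,h')$ with $h\le h'$, and put $a=\tau^{\lfloor h/2\rfloor}(u)$ and $b=\tau^{\lfloor h/2\rfloor}(v)$. The edge between them is one of

$$(a,0)(b,0),\qquad (a,1)(b,1),\qquad (a,0)(b,1),\qquad (a,1)(\tau(b),0).$$

Thus each unordered pair $\{a,b\}$ accounts for at most six edges. If $\tau$ is an automorphism, then $ab\in E(\Gamma)$, and the same list gives the degree bound. ∎

**Lemma 2** *Suppose that cells are faulty independently, each with probability at most $q$. Then $\Gamma^\tau$ contains a fault-free copy of $\Gamma$ with probability at least $1-n(D+3)^{2r}q^r$.*

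**Proof:** A *state* is a pair $(v,h)$ with $v\in V(\Gamma)$ and height $0\le h\le r$. We allow two kinds of steps.

- An *up step* goes from $(v,h)$ to $(v,h+1)$, provided that $h<r$ and $c(v,h)$ is faulty.
- A *down step* goes from $(v,h)$ to $(w,h-1)$, provided that $h\ge1$ and $w\in V(\Gamma)$ is $v$, a neighbor of $v$, or $\tau(v)$.

A *climb* is a possibly empty sequence of steps starting at height 0. It is *economical* if no climb with fewer up steps ends in the same state. Initial segments of an economical climb are economical.

Consider an economical climb that ends with its $r$th up step. It has fewer than $r$ down steps. We claim that its up steps use $r$ distinct cells. Suppose that an up step from $(v,h)$ and a later one from $(w,h')$ use the same cell.

If $h\ge h'$, then $w=\tau^j(v)$ and $h-h'=2j$ by (1). From $(v,h+1)$ we can reach $(w,h'+1)$ by $j$ down steps along shift arcs and $j$ down steps in place. This saves at least one up step, a contradiction.

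If $h<h'$, then $v=\tau^j(w)$ with $1\le j<r$. The climb supplies a walk from $v$ to $w$ of length less than $r$, and $j$ shift arcs close this walk. This contradicts $r$-separation, and the claim follows.

If we disregard the fault condition, each step has at most $D+3$ choices. Hence at most $n(D+3)^{2r}$ step sequences start at height 0 and end with their $r$th up step. Each such sequence with distinct cells is a climb with probability at most $q^r$. So, with the stated probability, every economical climb has fewer than $r$ up steps. Assume this.

Let $F(v)$ be the largest $h$ such that some climb ends in $(v,h)$. Then $F(v)<r$, and $c(v,F(v))$ is fault-free by maximality. The down steps give

$$|F(u)-F(v)|\le1\quad(uv\in E(\Gamma)),\qquad F(\tau(v))\ge F(v)-1\quad(\tau(v)\in V(\Gamma)).$$

Suppose that $c(v,F(v))=c(w,F(w))$ with $v\ne w$ and $F(v)\ge F(w)$. By (1), $w=\tau^j(v)$ and $F(w)=F(v)-2j$ for some $j\ge1$. But the second inequality gives $F(w)\ge F(v)-j$. Thus $v\mapsto c(v,F(v))$ is injective, and the first inequality shows that it preserves edges. ∎

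**Proof of Theorem 1:** The size bounds follow from Lemma 1. Call a cell faulty if fewer than $s$ of its $\gamma s$ vertices are fault-free. Choose $\gamma$ with $(1-p)\gamma\ge\max\{2,32/\alpha\}$. By the Chernoff bound, a cell is faulty with probability at most $q=e^{-4s/\alpha}$. A fault-free copy of $\Gamma$ in $\Gamma^\tau$ yields one of $\Gamma[s]$ in $\Gamma^\tau[\gamma s]$, and

$$n(D+3)^{2r}q^r\le ne^{-2rs/\alpha}\le 1/N.\qquad∎$$

The next lemma produces separated shifts.

**Lemma 3** *Let $V(\Gamma)$ be partitioned into blocks of at most $S$ vertices, classified into at most $t$ types. Suppose that blocks of the same type have the same size, and number the vertices of each block. For every $r$, the blocks of each type can be arranged in sequences so that sending the $i$th vertex of each block to the $i$th vertex of the next block defines an $r$-separated shift with at most $2tS^2(D+2)^{2r}$ paths.*

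**Proof:** Start with every block as a sequence by itself. Suppose that some type has more than $S(D+2)^{2r}+1$ sequences, and let $A$ be the last block of one of them. A walk can enter a vertex in at most $D+1$ ways, so at most $S(D+2)^{2r}$ vertices can reach $A$ by a walk of length at most $2r$. Hence another sequence of this type has a first block $B$ containing no such vertex. Append that sequence after $A$.

A closed walk using a new arc contains a walk from $B$ to $A$ that uses no new arc, so its length exceeds $2r$. The shift therefore remains $r$-separated. When the process stops, each type has at most $2S(D+2)^{2r}$ sequences, and each sequence gives at most $S$ paths. ∎

## 3 RFT Graphs for Arbitrary Graphs

In this section, $G$ has $N$ vertices and at most $M$ edges, where $N\le M\le\binom N2$. Given $s$, divide $V(G)$ into $n=\lceil N/s\rceil$ groups of at most $s$ vertices. Contracting the groups gives a *quotient* $\Gamma$ with at most $M$ edges and $G\subseteq\Gamma[s]$.

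**Theorem 2** *If $G$ has maximum degree at most $\Delta$, where $3\le\Delta\le N$, then $G$ has an RFT graph with $O(M\log N\log\Delta)$ edges.*

**Proof:** Take $s=\lceil\ln\Delta\rceil$. The quotient has maximum degree at most $D=s\Delta$. Put

$$r=\max\left\{1,\left\lfloor\frac{\ln n}{4\ln(D+2)}\right\rfloor\right\}. \tag{2}$$

If $r=1$, use the shift with no arcs. Otherwise $(D+2)^{2r}\le\sqrt n$, and Lemma 3 with $S=t=1$ gives an $r$-separated shift with at most $2\sqrt n\le n/r$ paths. In both cases $\ln(D+3)=\Theta(s)$, $rs=\Theta(\log N)$, and $\lambda\le rM$. Theorem 1 gives $O(Mrs^2)=O(M\log N\log\Delta)$ edges. ∎

**Theorem 3** *$G$ has an RFT graph with $O(M\log^2(N^2/M))$ edges.*

**Proof:** For $M\le N^{3/2}$ this follows from Theorem 2. Otherwise put $\rho=N^2/M<\sqrt N$ and $s=\lceil\ln\rho\rceil$. Take $\Gamma[\gamma s]$, with the constant $\gamma$ so large that a clique has fewer than $s$ fault-free vertices with probability at most $1/\rho$. Add $\lceil 8N/((1-p)\rho)\rceil$ spare vertices, each adjacent to all other vertices. The resulting graph has $O(N)$ vertices and $O(Ms^2+N^2/\rho)=O(Ms^2)$ edges.

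Since $n/\rho\to\infty$, with probability tending to 1 at most $2n/\rho$ cliques have fewer than $s$ fault-free vertices, and at least $4N/\rho$ spares are fault-free. The affected groups contain at most $2ns/\rho\le4N/\rho$ vertices of $G$, which we place on spares. ∎

## 4 Lower Bounds for Arbitrary Graphs

**Theorem 4** *There is a constant $c=c(p)>0$ with the following property. For $\ln^8N\le\Delta\le N/2$, there is an $N$-vertex graph $G$ with all degrees between $\Delta/3$ and $\Delta$ such that every graph $H$ with*

$$|E(H)|\le c\,N\Delta\,\ln(N/\Delta)\,\ln\min\{\Delta,N/\Delta\}$$

*contains a fault-free copy of $G$ with probability $o(1)$. The number of vertices of $H$ is unrestricted.*

We first confine almost every vertex of a large subgraph of $G$ to a short list of positions in $H$. One logarithm then arises because a usable position needs many alternatives for each neighbor. The other arises because each vertex needs many usable positions.

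Put $\rho=N/\Delta$, $\sigma=\min\{\Delta,\rho\}$, and $m=|E(H)|$. Let $G$ be the random graph with edge probability $1/(2\rho)$. Its degrees lie between $\Delta/3$ and $\Delta$ with probability tending to 1.

Let $\rho_0$ be a sufficiently large absolute constant. If $\rho\le\rho_0$ and $c$ is small enough, then $m<N\Delta/6\le|E(G)|$, and there is nothing to prove. So assume $\rho>\rho_0$, and set

$$T=\lceil\ln^2\rho\rceil,\qquad K=\lceil\rho^{1/3}\rceil,\qquad a=\frac1{12\ln(1/p)}.$$

We take $c\le\min\{1/8000,\ a^2/3200\}$, and we may assume $T\ge4000$. Note that $m\le cN\Delta T$.

A *list system* $L$ assigns to each $v\in V(G)$ a set $L(v)$ of at most $T$ objects, with no object in more than $K$ lists. We also regard $L$ as the set of pairs $(v,x)$ with $x\in L(v)$. Write $v\approx v'$ if $v=v'$ or $L(v)\cap L(v')\ne\emptyset$. Each $v$ is related in this way to at most $TK$ vertices. Two distinct edges *clash* if they can be written as $vw$ and $v'w'$ with $v\approx v'$ and $w\approx w'$.

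**Lemma 4** *With probability tending to 1, $G$ has the following property: for every list system, all clashes can be removed by deleting at most $N\Delta/T^2$ edges.*

**Proof:** Up to renaming objects, there are at most $(NT+1)^{NT}\le e^{2NT\ln N}$ list systems. Fix one. The expected number $\mu$ of clashing pairs of edges of $G$ satisfies

$$\mu\le N^2(TK)^2/\rho^2=N\Delta(TK)^2/\rho.$$

Put $k=\lfloor N\Delta/(2T^2)\rfloor$. Then $\mu/k\le3T^4K^2/\rho\le e^{-2}$, since $\rho>\rho_0$. The probability that $G$ has $k$ clashing pairs, no two sharing an edge, is at most $\mu^k/k!\le(e\mu/k)^k\le e^{-k}$.

Since $\Delta\ge\ln^8N$ and $T\le\ln^2N+1$, we have $k\ge3NT\ln N$. By the union bound, with probability tending to 1 no list system admits $k$ such pairs. Now delete the edges of a maximal family of such pairs. ∎

Fix a graph $G$ with this property and the stated degrees. Let $H$ be any graph satisfying the edge bound. From now on, lists consist of vertices of $H$.

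A *link* of $L$ is a set $\{(v,x),(w,y)\}\subseteq L$ with $vw\in E(G)$ and $xy\in E(H)$. Let $e(L)$ be the number of links. If two links lie over the same edge of $H$ and over different edges of $G$, those edges of $G$ clash. So a set of edges of $G$ without clashes carries at most $2m$ links. Any single edge of $G$ carries at most $T^2$ links, and Lemma 4 gives

$$e(L)\le2m+N\Delta.$$

Choose a list system $L$ that maximizes $e(L)-\Delta|L|/100$. This choice does not depend on the faults. Comparison with the empty system gives

$$|L|\le200m/\Delta+100N\le NT/20.$$

Thus at most $N/20$ vertices have lists of size $T$. Delete these vertices from $G$, together with the edges given by Lemma 4. At least $N\Delta(1/6-1/20-1/60)=N\Delta/10$ edges remain. Then repeatedly delete vertices of degree less than $\Delta/20$.

The resulting graph $G'$ has minimum degree at least $\Delta/20$, no clashes, and no list of size $T$. It has at least $N\Delta/20$ edges, and hence at least $N/10$ vertices.

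Given an embedding $\phi$ of $G$ in $H$, call $v\in V(G')$ *stray* if $\phi(v)\notin L(v)$. Put $z=NT/K$.

**Lemma 5** *Every embedding has at most $70z$ stray vertices.*

**Proof:** At most $z$ vertices of $H$ belong to exactly $K$ lists. Let $Z$ be the set of vertices of $G'$ mapped to them, and let $X$ be the set of stray vertices outside $Z$. Adding the pairs $(v,\phi(v))$, $v\in X$, to $L$ gives another list system, because $\phi$ is injective.

Every edge of $G'$ that meets $X$ and avoids $Z$ gives a new link. The maximality of $L$ therefore implies

$$\Delta|X|/40-\Delta z\le\Delta|X|/100.$$

Hence $|X|\le67z$, and $|Z|\le z$. ∎

For $v\in V(G')$ and $x\in L(v)$, define

$$d(v,x)=\sum_{w:\,vw\in E(G')}|L(w)\cap N_H(x)|,$$

where $N_H(x)$ is the neighborhood of $x$ in $H$. The edges of $G'$ carry at most $2m$ links, so $\sum d(v,x)\le4m$. Call $(v,x)$ *light* if $d(v,x)\le(a\Delta/40)\ln\sigma$, and *heavy* otherwise.

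**Lemma 6** *With probability tending to 1, every fault-free embedding $\phi$ makes $(v,\phi(v))$ a heavy pair for all but at most $6000NT\rho^{-1/4}$ vertices $v$ of $G'$.*

**Proof:** Let $(v,x)$ be light. At least $\Delta/40$ neighbors $w$ of $v$ in $G'$ satisfy $|L(w)\cap N_H(x)|\le a\ln\sigma$. These sets are pairwise disjoint, since no two edges at $v$ clash. Each is entirely faulty with probability at least $p^{a\ln\sigma}=\sigma^{-1/12}$.

By the Chernoff bound, at least $\Delta\sigma^{-1/12}/80$ of the sets are entirely faulty, except with probability $\exp(-\Delta^{11/12}/320)$. There are at most $NT$ light pairs, so with probability tending to 1 this holds for all of them.

In that event, if $\phi$ is fault-free and $(v,\phi(v))$ is light, then $v$ has at least $\Delta\sigma^{-1/12}/80$ stray neighbors. By Lemma 5, the degrees of the stray vertices sum to at most $70z\Delta$. So there are at most $5600z\sigma^{1/12}$ such vertices $v$. Together with the stray vertices, this gives at most $6000z\rho^{1/12}\le6000NT\rho^{-1/4}$ exceptions. ∎

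**Proof of Theorem 4:** The number of heavy pairs is at most

$$\frac{160m}{a\Delta\ln\sigma}\le\frac{160c}{a}N\ln\rho\le\frac a{20}N\ln\rho.$$

Hence at least $N/20$ vertices of $G'$ belong to at most $a\ln\rho$ heavy pairs each. Let $Y$ count those among them whose heavy positions are all faulty. Then $\mathbb EY\ge N\rho^{-1/12}/20$.

The events for $v$ and $v'$ are independent unless $v\approx v'$, so $\operatorname{Var}Y\le TK\,\mathbb EY$. Also $TK/\mathbb EY=O(T\rho^{5/12}/N)=o(1)$. By Chebyshev's inequality, with probability tending to 1,

$$Y\ge N\rho^{-1/12}/40>6000NT\rho^{-1/4},$$

where the last inequality holds because $\rho>\rho_0$. No fault-free embedding can put a vertex counted by $Y$ in a heavy position. By Lemma 6, with probability tending to 1 there is no fault-free embedding. ∎

**Corollary 1** *The worst-case minimum number of edges of an RFT graph is*

1. *$\Theta(M\log^2(N^2/M))$ over graphs with $N$ vertices and $M$ edges, for $N\le M\le\binom N2$;*
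2. *$\Theta(N\Delta\log(N/\Delta)\log\min\{\Delta,N/\Delta\})$ over $N$-vertex graphs of maximum degree at most $\Delta$, for $\ln^8N\le\Delta\le N/2$.*

**Proof:** Part 2 follows from Theorem 4, together with Theorem 2 for $\Delta\le\sqrt N$ and Theorem 3 for $\Delta>\sqrt N$.

The upper bound in part 1 is Theorem 3. For the lower bound, if $M\ge N^{3/2}$, apply Theorem 4 with $\Delta=M/N$. Otherwise apply it with $N'=\lfloor M^{2/3}\rfloor$ vertices and $\Delta=\sqrt{N'}$, which gives $\Omega(M\log^2N)$. In either case, add vertices and edges to reach $N$ and $M$. ∎

## 5 RFT Graphs for Meshes and Circulant Graphs

If the shift is an automorphism, then $\lambda=|E(\Gamma)|$, however large $r$ is.

### 5.1 RFT Graphs for Meshes and Tori

A $d$-dimensional torus has vertex set $\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_d}$, with edges between vertices that differ by a unit vector. It contains the mesh with the same side lengths.

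**Theorem 5** *For fixed $d$, every $N$-vertex $d$-dimensional mesh or torus has an RFT graph of bounded degree, and hence with $O(N)$ edges.*

**Proof:** Let $\Gamma$ be the torus. We may assume $n_1\ge N^{1/d}$. Put $r=\lceil\ln N\rceil$, and let $\tau$ add $2r+1$ to the first coordinate. Along a walk of length at most $2r$ that uses a shift arc, the changes in this coordinate sum to an integer between 1 and $2r(2r+1)<n_1$. Such a walk is not closed, so $\tau$ is $r$-separated. Apply Theorem 1 with $s=1$. By Lemma 1, the maximum degree is at most $\gamma(6d+1)$. ∎

### 5.2 RFT Graphs for Circulant Graphs

A circulant graph has vertex set $\mathbb Z_N$, with $v$ adjacent to $v\pm b$ for each $b$ in a given set of offsets.

**Theorem 6** *An $N$-vertex circulant graph of degree $\Delta\ge3$ has an RFT graph with $O(N\Delta\log\Delta)$ edges.*

**Proof:** Put $s=\lceil\ln\Delta\rceil$ and $n=\lceil N/s\rceil$. As in [12], group the vertices $0,\dots,N-1$ by the value of $\lfloor v/s\rfloor$. An offset $b$ changes $v$ by $b$ or $b-N$, so it changes the group index by one of four values. The quotient is therefore contained in a circulant graph $\Gamma$ on $\mathbb Z_n$ of degree at most $D=8\Delta$.

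Define $r$ by (2). If $r=1$, use the shift with no arcs. Otherwise consider $\tau(v)=v+t$. If this shift is not $r$-separated, then for some $1\le j\le2r$ the residue $jt$ is a sum of at most $2r$ signed offsets of $\Gamma$. There are at most $(D+1)^{2r}\le\sqrt n$ such sums, and each resulting congruence has at most $j$ solutions $t$. At most $4r^2\sqrt n<n$ values of $t$ are excluded, so a suitable $t$ exists.

In both cases $\lambda=|E(\Gamma)|=O(n\Delta)$, and Theorem 1 gives $O(n\Delta s^2)=O(N\Delta\log\Delta)$ edges. ∎

## 6 RFT Graphs for Planar and Hypercubic Graphs

For graphs of bounded degree, repeated pieces can take the place of an automorphism.

**Theorem 7** *Let $G$ have $N$ vertices and maximum degree at most a fixed $D$. Suppose that deleting $M'$ edges makes $G$ a subgraph of a disjoint union $U=U_1\cup\dots\cup U_k$ with $O(N)$ vertices and edges. Suppose also that each $U_i$ has at most $N^{1/6}$ vertices, and that the $U_i$ fall into at most $N^{1/6}$ isomorphism classes. Then $G$ has an RFT graph with $O(N+M'\log N)$ edges.*

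**Proof:** Add isolated vertices to $G$ to obtain a graph $\Gamma$ on $V(U)$. Use the sets $V(U_i)$ as blocks and the isomorphism classes as types, numbering isomorphic graphs consistently. For $r=\lfloor\ln N/(12\ln(D+2))\rfloor$, Lemma 3 gives an $r$-separated shift with at most $2N^{2/3}$ paths.

A shifted copy of an undeleted edge is either an edge of $U$ or a pair of dummies. At most $2rN^{2/3}$ dummies occur, and each is paired in this way with at most $N^{1/6}$ others. Hence

$$\lambda\le|E(U)|+2rN^{5/6}+rM'.$$

Apply Theorem 1 with $s=1$. ∎

### 6.1 RFT Graphs for Planar Graphs

**Theorem 8** *An $N$-vertex planar graph of bounded degree has an RFT graph with $O(N)$ edges.*

**Proof:** We use two known results. By Lipton and Tarjan [8], deleting $O(N/\sqrt S)$ suitable vertices from a planar graph leaves components with at most $S$ vertices. By Capalbo [3], for fixed $D$ there is a graph $W$ with $O(S)$ edges that contains every planar graph with at most $S$ vertices and maximum degree at most $D$. After discarding surplus isolated vertices, $W$ has $O(S)$ vertices.

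Take $S=\lfloor N^{1/7}\rfloor$, and delete the $M'=O(N/\sqrt S)$ edges at the separating vertices. Pack the components into $O(N/S)$ sets of at most $S$ vertices, and embed each set in its own copy of $W$. Theorem 7 applies, and $M'\log N=o(N)$. ∎

### 6.2 RFT Graphs for CCC's

The $d$-dimensional cube-connected-cycles has the $N=d2^d$ vertices $(v,i)\in\{0,1\}^d\times\mathbb Z_d$. An edge either changes $i$ by 1 or flips the $i$th bit of $v$.

**Theorem 9** *The $N$-vertex cube-connected-cycles has an RFT graph with $O(N)$ edges.*

**Proof:** Split $\mathbb Z_d$ into seven intervals of length at most $\lceil d/7\rceil$. Delete the $7\cdot2^d=O(N/\log N)$ edges that move $i$ between intervals. Each remaining component is specified by an interval and the bits outside it. It has at most $d2^{\lceil d/7\rceil}\le N^{1/6}$ vertices, and its isomorphism class depends only on the interval. Apply Theorem 7. ∎

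### 6.3 RFT Graphs for de Bruijn and Shuffle-Exchange Graphs

Let $G$ have the $N=2^d$ binary words of length $d$ as vertices. Join $v=v_1\cdots v_d$ to $v'=v_2\cdots v_d\beta$ for each $\beta\in\{0,1\}$, ignoring loops. Also join words that differ only in the last letter. Then $G$ has maximum degree at most 5 and contains both the de Bruijn graph and the shuffle-exchange graph.

**Theorem 10** *The $N$-vertex de Bruijn and shuffle-exchange graphs have RFT graphs with $O(N)$ edges.*

**Proof:** We align words by a least subword, as in the winnowing method of [9]. Put $w=\lfloor d/7\rfloor$, and fix a linear order on $\{0,1\}^w$. Among the subwords of $v$ of length $w$ starting at positions $w+1+i$, $0\le i<w$, take the least, breaking ties to the left. Let $\ell(v)$ be its index $i$. Delete every edge $vv'$ for which $\ell(v')\ne\ell(v)-1$, and keep the edges that flip the last letter.

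Consider the $w+1$ subwords of $v$ starting at positions $w+1,\dots,2w+1$. If they are distinct and the least is neither the first nor the last, then $\ell(v')=\ell(v)-1$. For a uniformly random $v$, two of them coincide with probability at most $\binom{w+1}2 2^{-w}$. If they are distinct and the order is uniformly random, the least is first or last with probability $2/(w+1)$. So some order deletes only $O(N/d)=O(N/\log N)$ edges.

Write $v=xzy$ with $|x|=\ell(v)$ and $|z|=d-w$, and call $z$ the *core* of $v$. Then $|y|=w-|x|\ge1$, and every remaining edge joins words with the same core.

Whenever $|x|=i<w$ and $|y|=w-i$, all the letters that determine $\ell(xzy)$ lie in $z$. Thus the condition $\ell(xzy)=i$ depends only on $z$ and $i$. Let $I(z)$ be the set of $i$ for which it holds. The words with core $z$ correspond bijectively to the pairs $(x,y)$ with $|x|\in I(z)$ and $|x|+|y|=w$.

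A remaining edge either flips the last letter of $y$, or removes the first letter of $x$ and appends a letter to $y$. So the graph on these words is determined, up to isomorphism, by $I(z)$. It has at most $w2^w\le N^{1/6}$ vertices, and there are at most $2^w$ possible sets $I(z)$. Apply Theorem 7. ∎

### 6.4 RFT Graphs for Hypercubes

The hypercube $Q(d)$ has vertex set $\{0,1\}^d$, with edges between words at Hamming distance 1.

**Theorem 11** *A hypercube with $N$ vertices and $M$ edges has an RFT graph with $O(M\log\log N)$ edges.*

**Proof:** Let $s$ be a power of two with $\ln d\le s<2\ln d$. Put $k=d-\log_2s$ and $\Gamma=Q(k)$, so that $Q(d)\subseteq\Gamma[s]$. Let $r=\lfloor k/10\rfloor$, and let $\theta$ rotate the $k$ coordinates by one place. Call $v$ *exceptional* if $v$ and $\theta^j(v)$ are at distance at most $2r$ for some $1\le j\le2r$. The set of exceptional vertices is invariant under $\theta$.

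For a random $v$ and a fixed $j$, this distance has mean $k/2$, and changing one bit changes it by at most 2. By the bounded differences inequality, it is at most $k/5$ with probability $e^{-\Omega(k)}$. So at most $2^k/k^2$ vertices are exceptional.

Make each exceptional vertex a path by itself, and set $\tau=\theta$ elsewhere. Since $\theta$ is an automorphism, a walk from $v$ of length at most $2r$ with $j$ shift arcs ends within distance $2r$ of $\theta^j(v)$. A closed walk with a shift arc may be started at the tail of that arc, which is not exceptional. Hence $\tau$ is $r$-separated.

Only edges at exceptional vertices can shift to non-edges, so $\lambda\le k2^{k-1}+rk\cdot2^k/k^2=O(k2^k)$. Theorem 1 gives $O(k2^ks^2)=O(Ms)$ edges. ∎

## 7 Conclusion

We have determined, up to constant factors, the worst-case number of edges of an RFT graph for every $M\ge N$, and for every degree bound between $\ln^8N$ and $N/2$. We have also obtained linear bounds for several standard networks of bounded degree.

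Two questions remain open. Lemma 4 needs large degrees, so we do not know whether the $O(N\log N)$ bound of Theorem 2 is optimal for general graphs of bounded degree. Nor do we know whether the factors $\log\Delta$ for circulant graphs and $\log\log N$ for hypercubes are necessary.
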